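# A Depth–Sensitivity Trade-off for Cooperative Graph Neural Networks with Mean Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative graph neural networks (Co-GNNs) let each node decide, layer by layer, whether to listen and whether to broadcast. They are known to avoid over-squashing between a target and a few selected sources. We determine how far this extends to all pairs of nodes at once, for mean aggregation and actions tailored to the input graph. Our measure is the smallest entry of the graph-dependent factor in the usual Jacobian bound, which is at most $1/n$ on $n$ nodes. For diameter at most $D\ge4$ and depth $25D\le L\le \log n/(100\log\log n)$, we show that the best value that can be guaranteed is
$$n^{-1-\Theta(D/L)}.$$
The obstruction is a tree, and it persists for every width, every action network, and even edge-wise actions. We also determine the depth needed to reach $1/(2n)$, up to a factor $O((\log\log n)^2)$. Finally, we show that suitable actions let plain unweighted averaging deliver any prescribed weighted average to every node, with error $\epsilon$, in $O(D+\log n\log^2(n/\epsilon))$ layers.

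## 1 Introduction

Most graph neural networks (GNNs) compute by repeatedly aggregating the states of neighboring nodes (Gilmer et al., 2017). A feature that travels far is aggregated many times, and its influence on the destination can become negligible. This effect is known as *over-squashing* (Alon & Yahav, 2021). It is commonly measured through a Jacobian bound with two factors: one depends on the weights, and the other is a product of normalized adjacency matrices (Topping et al., 2022; Di Giovanni et al., 2023).

The Co-GNNs of Finkelshtein et al. (2024) place the second factor under the control of the model. Their Proposition 5.2 routes $k$ features to one target by clearing one path at a time, with a separate block of coordinates for each source. Their Appendix B concludes that actions can maximize the Jacobian bound for one pair of nodes, or for a fixed number of nodes.

**Motivation.** Many tasks depend on the whole graph. For these, clearing one path at a time can cost depth $\Theta(nD)$ and width $\Theta(n)$. Can actions protect all pairs simultaneously, at a depth close to the diameter $D$? There are two difficulties. A mean gives equal weight to every neighbor that is heard, although these neighbors may summarize very different numbers of nodes. Moreover, a node that broadcasts for one listener is also heard by its other listening neighbors. Edge-wise actions, which Finkelshtein et al. propose as an extension, would remove the second difficulty.

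**Approach.** We read the layers backwards as a random walk, which the actions steer by opening and closing nodes. The graph-dependent factor is the transition matrix of this walk. We call its smallest entry the *all-pairs sensitivity*. The ideal value is $1/n$.

**Contributions.** All results concern mean aggregation, with the sampled actions held fixed in the Jacobian. The constructions choose actions for a given graph with labeled nodes.

- We construct, for $4\le D\le L\le\log n/(100\log\log n)$, a tree of diameter at most $D$ on which every choice of actions leaves a constant fraction of the nodes with sensitivity at most $n^{-1-\Omega(D/L)}$ at the root (Section 5.1).
- We show that in the same range, once $L\ge25D$, a linear environment network with two shared weights attains $n^{-1-O(D/L)}$ on every graph of diameter at most $D$. Edge-wise actions can therefore improve at most the constant in the worst-case exponent (Section 5.2).
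- We show that the worst-case depth needed for sensitivity $1/(2n)$ is $\Omega(D+\log n/\log\log n)$ for $D\ge4$. When nodes may weigh their own state individually, we match this within a factor $O((\log\log n)^2)$ (Section 5.3).
- We show that, with no weights at all, actions can deliver any prescribed weighted average to every node, with error $\epsilon$, in $O(D+\log n\log^2(n/\epsilon))$ layers (Section 5.3).

Complete proofs are in Appendix A.

## 2 Background

**Graphs.** Throughout, $G=(V,E)$ is simple, undirected and connected, with $n\ge4$ nodes and diameter at most $D<n$. We write $\mathcal N_v$ for the neighbors of $v$. Logarithms are in base two.

**Cooperative Graph Neural Networks.** At layer $\ell$, an *action network* assigns each node a distribution over four actions: Standard (listen and broadcast), Listen, Broadcast and Isolate. One action is sampled per node. A listening node $v$ hears the set $\mathcal N_v^{(\ell)}$ of its broadcasting neighbors. For the other nodes, $\mathcal N_v^{(\ell)}=\emptyset$.

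An *environment network* then updates the states, starting from $\mathbf h_v^{(0)}=\mathbf x_v$. With mean aggregation, the update is
$$\mathbf h_v^{(\ell+1)}=\phi_v^{(\ell)}\Big(\mathbf h_v^{(\ell)},\ \operatorname{mean}\{\!\{\mathbf h_u^{(\ell)}:u\in\mathcal N_v^{(\ell)}\}\!\}\Big). \tag{1}$$
A node that hears nobody applies a function of its own state. We allow the update to depend on the node.

The network has *gain at most $C$* if the operator norms of the partial derivatives of each update sum to at most $C$. For example, a MeanGNN applies an activation to $\mathbf W_s\mathbf h_v+\mathbf W_n\operatorname{mean}(\cdot)$. If the activation is 1-Lipschitz, its gain is at most the largest value of $\|\mathbf W_s\|+\|\mathbf W_n\|$ over the layers.

## 3 Related Work

Three lines of work are closest to ours.

First, Xu et al. (2018) related the influence of a node to random walks, and Topping et al. (2022) and Di Giovanni et al. (2023) developed the sensitivity bounds that we use. For cooperative models, Finkelshtein et al. (2024) treat a fixed number of sources. Ribeiro et al. (2026) show that a cooperative sheaf network can listen to one distant node while ignoring the path to it. These results do not bound what is achievable for all pairs simultaneously.

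Second, with freely chosen, time-varying edge weights, exact averaging takes at most $2D$ steps (Ko, 2010; Georgopoulos, 2011), although $D$ steps do not always suffice (Hendrickx et al., 2014). Olesker-Taylor & Zanetti (2021, Theorem D) likewise show that a time-inhomogeneous Markov chain can reach any positive target distribution in $2D$ steps. Our lower bound shows that this fails by a polynomial factor when the heard neighbors must receive equal weights, even at diameter four and any constant depth.

Finally, interference between broadcasts is central to radio networks, where schedules of length $O(D+\operatorname{polylog}n)$ spread one message (Gaber & Mansour, 2003; Gąsieniec et al., 2007). We borrow from this literature the separation of breadth-first levels modulo three and their grouping into bands. Our problem differs in that $n$ features must arrive with prescribed weights.

Our proofs also use greedy set cover (Chvátal, 1979), the random rescaling behind priority sampling (Duffield et al., 2007), the idea of parallel tree contraction (Miller & Reif, 1985), and the standard fractional moment method.

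## 4 Cooperative Schedules

A *schedule* of depth $L$ specifies, for each layer and node, a set $\mathcal N_v^{(\ell)}\subseteq\mathcal N_v$ and a *gate* $\lambda_v^{(\ell)}\in[0,1]$. The gate is zero when the set is empty. The schedule defines row-stochastic matrices whose only nonzero entries are
$$M^{(\ell)}_{vv}=1-\lambda_v^{(\ell)},\qquad M^{(\ell)}_{vu}=\frac{\lambda_v^{(\ell)}}{|\mathcal N_v^{(\ell)}|}\quad\text{for }u\in\mathcal N_v^{(\ell)}.$$
We put $P=M^{(L-1)}\cdots M^{(0)}$. The *all-pairs sensitivity* is $\min_{u,v}P_{vu}$, which is at most $1/n$.

General schedules model edge-wise actions. A schedule is *cooperative* if its sets arise from the four node-wise actions. It is *plain* if $\lambda_v^{(\ell)}=|\mathcal N_v^{(\ell)}|/(|\mathcal N_v^{(\ell)}|+1)$. In that case, $M^{(\ell)}$ is the row-normalized adjacency matrix of the computational graph with self-loops.

**From Networks to Schedules.** Fix the sampled actions and an input at which the updates (1) are differentiable. Let $\lambda_v^{(\ell)}$ be the norm of the derivative with respect to the mean, divided by $C$. The $(v,u)$ block of the layer's Jacobian then has norm at most $CM^{(\ell)}_{vu}$. By the chain rule,
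$$\big\|\partial\mathbf h_v^{(L)}/\partial\mathbf x_u\big\|\le C^LP_{vu}. \tag{2}$$
A bound for all schedules thus applies to every width, every action network and every outcome of the sampling.

**From Schedules to Networks.** The linear update $(1-\lambda)\mathbf h_v+\lambda\operatorname{mean}(\cdot)$ has gain one and attains equality in (2). Suppose that distinct node labels and the layer index are kept in two additional coordinates, which are not averaged. An MLP can then interpolate any table of gates and action logits. With large logits, a prescribed cooperative schedule is sampled with probability arbitrarily close to one. As in Proposition 5.2 of Finkelshtein et al., the parameters depend on the graph.

**The Backward Walk.** The entry $P_{vu}$ is the probability that a walk from $v$ ends at $u$, when step $t$ uses the matrix $M_t:=M^{(L-t)}$. In this picture we call broadcasting nodes *open*. A walk at a listening node either stays or moves to a uniformly random open neighbor.

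## 5 Model Properties

We first give the obstruction, then match it, and finally determine roughly the depth at which it disappears.

### 5.1 Limits of Dynamic Message-passing

*Does a constant multiple of the diameter suffice to remove over-squashing?* It does not, even on trees.

**Proposition 5.1.** *Let $4\le D\le L\le\log n/(100\log\log n)$. There is an $n$-node tree of diameter at most $D$, with root $r$, such that for every schedule of depth $L$, at least $n/30$ nodes $u$ satisfy*
$$P_{ru}\le n^{-1-D/(2000L)}.$$

In this tree, the children of a node fall into many classes. The classes are equally important, but their cardinalities grow geometrically. When several classes are heard together, the largest takes nearly all the weight. Hearing them separately takes time, and these delays add up along a path. The proof also covers schedules that send information back and forth.

By (2), the Jacobian at these nodes can reach $1/n$ only if the gain is at least $n^{D/(2000L^2)}$. At constant depth, it must grow polynomially with the graph.

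### 5.2 Node-wise Actions Attain the Limit

In a dense graph, a node opened for one listener can dilute the means of many others. This interference costs at most a constant factor in the worst-case exponent.

**Proposition 5.2.** *For every $G$ and every $L\ge25D$, there is a cooperative schedule of depth $L$ with*
$$\min_{u,v}P_{vu}\ \ge\ \tfrac14\big(2L^2\lceil\log n\rceil\big)^{-D}\,n^{-1-100D/L}.$$
*With the same actions, this bound holds for the Jacobian of the linear MeanGNN with scalar weights $W_s=1-1/L$ and $W_n=1/L$. If $L\le\log n/(100\log\log n)$, the bound is at least $n^{-1-101D/L}$.*

The schedule follows a greedily chosen breadth-first tree. Nodes are grouped by the ratio between the size of their parent's subtree and the size of their own. The greedy choice limits how many members of a group a listener can hear, including those that are not its children. Groups with large ratios are opened rarely, since a path meets few of them.

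For $D\ge4$ and $25D\le L\le\log n/(100\log\log n)$, we obtain the following comparison.

| Control over the computational graph | Best all-pairs sensitivity on the worst graph |
|---|---|
| None (all nodes Standard, any gates) | at most $(2DL/n)^{D-2}$ |
| Node-wise actions | $n^{-1-\Theta(D/L)}$ |
| Edge-wise actions | $n^{-1-\Theta(D/L)}$ |
| Arbitrary stochastic edge weights (Section 3) | $1/n$ |

For the first row, take a path on $D-1$ nodes and distribute the other nodes evenly along it as leaves. Crossing the path requires $D-2$ moves, each of probability at most $2D/n$. There are at most $L^{D-2}$ choices for their times.

### 5.3 Depth Needed for Near-optimal Sensitivity

Slightly beyond the range above, almost all of the loss can be removed.

**Proposition 5.3.** *Let $0<\epsilon\le1/2$ and $\Lambda=\lceil\log(12D\lceil\log n\rceil/\epsilon)\rceil$. Every $G$ has a cooperative schedule, with node-dependent gates, of depth $O(\Lambda\log n+\Lambda^2D)$ such that $P_{vu}\ge(1-\epsilon)/n$ for all $u,v$.*

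Here the walk is first brought to a root and then distributed. Each node obtains the probability that it needs one binary digit at a time, and different levels work concurrently.

The gates can be dropped at an additive polylogarithmic cost.

**Proposition 5.4.** *Let $0<\epsilon\le1/2$ and let $\nu$ be a probability distribution on $V$. There is a plain cooperative schedule of depth $O(D+\log n\log^2(n/\epsilon))$ such that every row of $P$ is within $\epsilon$ of $\nu$ in $\ell_1$.*

Thus every node approximates $\sum_u\nu(u)\mathbf x_u$ to within $\epsilon\max_u\|\mathbf x_u\|$, using only unweighted averages and no additional feature storage. The routing construction of Finkelshtein et al. covers more general functions, but its width and depth grow linearly with the number of sources. For weighted averages, Proposition 5.4 handles all $n$ sources and all $n$ targets together.

**Corollary 5.5.** *For $4\le D<n$, let $L^*(n,D)$ be the least depth at which every $n$-node graph of diameter at most $D$ has a cooperative schedule with all-pairs sensitivity at least $1/(2n)$. Then*
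$$\Omega\Big(D+\frac{\log n}{\log\log n}\Big)\le L^*(n,D)\le O\Big(\Big(D+\frac{\log n}{\log\log n}\Big)(\log\log n)^2\Big).$$
*If $D\ge\log^3n$, then $L^*(n,D)=\Theta(D)$.*

## 6 Summary and Outlook

Under mean aggregation, cooperation improves the worst-case all-pairs sensitivity from $n^{-\Omega(D)}$ to $n^{-1-\Theta(D/L)}$ in the stated range of depths. No rule for deleting edges improves the order of the term $D/L$.

The results are asymptotic, and the constants are far from optimized. They show which schedules exist, and leave open whether training finds them. The lower bound does not cover sum aggregation, symmetric normalization or attention, and a Jacobian with fixed actions does not measure information conveyed by the choice of actions. It would be interesting to close the gap in Corollary 5.5, and to decide whether node-wise and edge-wise actions have different constants in the exponent.

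## Impact Statement

This work is a mathematical analysis of an existing architecture, and we foresee no direct societal risks.

## A Proofs of Technical Results

We write $k=\lceil\log n\rceil$. In Appendices A.2–A.4, we fix a root $r$ and let $V_i$ be the set of nodes at distance $i$ from it, called *level $i$*. Adjacent nodes differ by at most one level. Hence exchanges between $V_i$ and $V_{i+1}$ do not interfere with one another when $i$ ranges over one residue class modulo three.

### A.1 Proof of Proposition 5.1

We first bound how well one uniform distribution can serve classes of very different sizes.

**Lemma A.1.** *Let $R\ge1$ and $m\ge\max(R,4)$ be integers, and let $\theta=1/\log m$. Consider a set that has, for each $0\le j<R$, a class of $m^j$ elements $b$ of weight $q(b)=1/(Rm^j)$. Every nonempty subset $S$ satisfies*
$$\sum_{b\in S}q(b)^{1-\theta}|S|^{-\theta}\le 8/R.$$

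*Proof.* The set $S$ contains at most $\min(m^j,|S|)$ elements of class $j$. The sum is therefore at most
$$R^{\theta-1}\Bigg(\sum_{j:\,m^j\le|S|}\Big(\frac{m^j}{|S|}\Big)^{\theta}+\sum_{j:\,m^j>|S|}\Big(\frac{|S|}{m^j}\Big)^{1-\theta}\Bigg).$$
Since $m^{1-\theta}\ge m^\theta=2$, each geometric sum is at most $2$. Finally, $R^\theta\le m^\theta=2$. ∎

*Proof of Proposition 5.1.* Set
$$d=\lfloor D/2\rfloor-1,\qquad R=\lceil44L/d\rceil,\qquad m=\lfloor n^{1/(50L)}\rfloor,\qquad\theta=1/\log m.$$
Then $d\ge D/5$ and $Rd\le45L$. The hypotheses give $\log n\ge400$ and $n^{1/(50L)}\ge(\log n)^2$. Consequently, $m\ge\max(R,4096)$ and $m\ge n^{1/(100L)}$.

**Constructing the Tree.** Start with a *core* tree of depth $d$, in which the children of each internal node form a copy of the set in Lemma A.1. Each internal node has at most $m^R-1$ children, so the core has at most $m^{Rd}\le n^{0.9}\le n/4$ nodes.

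For a core leaf $b$ with root path $r=v_0,\dots,v_d=b$, put $Q(b)=\prod_{i=1}^dq(v_i)$. This is a probability distribution on the core leaves. Attach $\lceil nQ(b)/4\rceil$ pendant nodes to each core leaf $b$. This uses at most $3n/4$ nodes in total. Attach the remaining nodes to any one core leaf. The resulting tree has diameter at most $2(d+1)\le D$.

**Bounding a Fractional Moment.** Fix a schedule. Let $H(b)$ be the probability that the backward walk from $r$ ever visits the core leaf $b$. Such a walk traverses the edges of the root path of $b$ at some increasing times. The union bound and the Markov property give
$$H(b)\le\sum_{t_1<\dots<t_d}\ \prod_{i=1}^dM_{t_i}(v_{i-1},v_i). \tag{3}$$

On the children of an internal core node $a$, the function $M_t(a,\cdot)$ vanishes outside some set $S$ and is at most $1/|S|$ on $S$. By Lemma A.1,
$$\sum_{c\text{ child of }a}q(c)^{1-\theta}M_t(a,c)^\theta\le8/R. \tag{4}$$

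Raise (3) to the power $\theta$, using $(x+y)^\theta\le x^\theta+y^\theta$. Multiply by $Q(b)^{1-\theta}$ and sum over $b$. For each sequence of times, apply (4) from the deepest level to the root. This gives
$$\sum_bQ(b)\Big(\frac{H(b)}{Q(b)}\Big)^\theta\le\binom Ld\Big(\frac8R\Big)^d\le\Big(\frac{8eL}{Rd}\Big)^d\le2^{-d}.$$

**Counting the Squashed Nodes.** Recall that $m^\theta=2$. By Markov's inequality, the core leaves with $H(b)\le m^{-d/2}Q(b)$ have total $Q$-mass at least $1-2^{-d/2}>0.29$.

Each such leaf $b$ has at least $nQ(b)/4$ pendant nodes $u$, and their probabilities $P_{ru}$ sum to at most $H(b)$. At least half of them therefore satisfy
$$P_{ru}\le\frac{8m^{-d/2}}n\le\frac{m^{-d/4}}n\le n^{-1-D/(2000L)}.$$
There are at least $0.29n/8\ge n/30$ such nodes. ∎

### A.2 Proof of Proposition 5.2

For a spanning tree rooted at $r$, let $s(v)$ be the number of nodes in the subtree of $v$. The *ratio* of a node $b\ne r$ is $s(\operatorname{par}b)/s(b)$, where $\operatorname{par}b$ is its parent.

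**Lemma A.2.** *There is a breadth-first tree such that, for every $x\ge1$, each $a\in V_i$ has at most $2kx$ neighbors in $V_{i+1}$ of ratio at most $x$. Neighbors are taken in $G$.*

*Proof.* Build the tree from the deepest level upwards. Suppose that subtree sizes on $V_{i+1}$ are known. While some node of $V_{i+1}$ has no parent, choose the node of $V_i$ whose parentless neighbors in $V_{i+1}$ have the largest total size. Make it the parent of all of them.

Fix $a\in V_i$ and $z>0$. We claim that the neighbors $b\in V_{i+1}$ of $a$ with $s(\operatorname{par}b)\le z$ have total size at most $z$. If there are any, consider the first time that a parent of size at most $z$ is chosen in $V_i$. Just before that choice, all these neighbors are parentless. The node $a$ was a candidate, so their total size is at most the total acquired by the chosen node. This proves the claim.

Now take $z\in\{2,4,\dots,2^k\}$. A neighbor of ratio at most $x$ with $z/2<s(\operatorname{par}b)\le z$ has size greater than $z/(2x)$. By the claim, there are at most $2x$ of these. Sum over the $k$ values of $z$. ∎

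*Proof of Proposition 5.2.* Use the tree of Lemma A.2. Set $R=\lfloor L/(25D)\rfloor\ge L/(50D)$ and $\delta=(\log n)/(RD)$.

**Grouping the Nodes.** Write the ratio of $b$ as $2^{\delta j(b)}$. Ratios telescope, so along any root path
$$\sum_bj(b)\le RD. \tag{5}$$

Consider the numbers $g2^p$ with integers $R\le g<2R$ and $p\ge0$. The smallest is $R$, and consecutive ones have quotient at most $1+1/R$. Let $J(b)=g2^p$ be the least such number that is at least $R+j(b)$. Call $(p,g)$ the *group* of $b$. Then
$$j(b)\le J(b)-R\le1+(1+1/R)j(b),\qquad 2^{p+1}\le\frac{2J(b)}R\le4+\frac{4j(b)}R. \tag{6}$$

**Choosing the Actions.** All nodes always listen. They use gate $1/L$ whenever they hear someone. In backward step $t=1,\dots,D$, open $V_{D-t}$.

Then run blocks numbered $1,\dots,8D$. A block whose number is an odd multiple of $2^p$ has $3R$ steps, one for each $g\in\{R,\dots,2R-1\}$ and each residue $c$ modulo three. That step opens the nodes of group $(p,g)$ on levels congruent to $c$. This uses $D+24RD\le L$ steps. Open nothing in the remaining steps.

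**Following a Path.** Fix $v\in V_i$ and $u\in V$. Consider walks from $v$ that stay during the first $D-i$ steps and move during the next $i$ steps. These walks reach $r$.

Require them next to follow the tree path to $u$, making at most one move per block. Each move is made in the first available block that opens the next node, and the walk stays at all other times. Group $(p,g)$ is opened once in every $2^{p+1}$ blocks. By (5) and (6), the path is completed within $8D$ blocks.

When the walk is to move from $\operatorname{par}b$ to $b$, all open neighbors share the level and the group of $b$. Their ratios are at most $2^{\delta(J(b)-R)}$. By Lemma A.2, there are at most $2k\,2^{\delta(J(b)-R)}$ of them. By (5) and (6), the product of these bounds along the path is at most
$$(2k)^D\,2^{\delta(R+2)D}=(2k)^Dn^{1+2/R}.$$

There are at most $2D$ moves, each contributing a gate factor $1/L$. The stays contribute at least $(1-1/L)^L\ge1/4$. Since $2/R\le100D/L$, the main bound follows.

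We charged a factor $1-1/L$ for every stay, including when a node hears nobody. The argument therefore also applies to the stated MeanGNN, with the mean of the empty set taken as zero. Finally, if $L\le\log n/(100\log\log n)$, then $4(2kL^2)^D\le(\log n)^{4D}\le n^{D/L}$. ∎

### A.3 Proof of Proposition 5.3

The next lemma assigns strengths to senders so that, at every receiver, the strongest sender accounts for a substantial share of the total.

**Lemma A.3.** *Let $K\ge12k$, and let $w$ be positive on $V_{i+1}$. There is $z:V_i\to\mathbb R_{\ge0}$ such that, with $Z(b)=\max_{a\in\mathcal N_b\cap V_i}z(a)$,*
$$\sum_{a\in V_i}z(a)\le K\sum_{b\in V_{i+1}}w(b),$$
*and every $b\in V_{i+1}$ satisfies*
$$Z(b)\ge w(b),\qquad\sum_{a\in\mathcal N_b\cap V_i}z(a)\le K^2Z(b).$$

*Proof.* Assign each $b$ to a neighbor in $V_i$, and let $W(a)$ be the total weight assigned to $a$. Draw independent $g_a\in\{0,\dots,k\}$ with $\mathbb P(g_a\ge j)=2^{-j}$ for $0\le j\le k$. Put $z(a)=2^{g_a}W(a)$. Then $Z(b)\ge w(b)$ always holds. Since $\mathbb E\,2^{g_a}=k/2+1\le2k$, we have $\sum z\le8k\sum w$ with probability at least $3/4$.

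Fix $b$, and let $a$ range over its neighbors in $V_i$. Put $F=\sum_aW(a)$ and $x=F/(16k)$. If some $W(a)\ge x$, then $Z(b)\ge x$. Otherwise, the neighbors with $W(a)\ge x/n$ have total weight at least $F/2$, and each has $\mathbb P(z(a)\ge x)\ge W(a)/(2x)$. In both cases,
$$\mathbb P(Z(b)<x)\le e^{-F/(4x)}=e^{-4k}.$$

Next, $Y=\sum_a\min(z(a)/F,1)$ is a sum of independent variables in $[0,1]$, with mean at most $2k$. Hence $\mathbb E\,e^Y\le e^{2(e-1)k}\le e^{4k}$, and $\mathbb P(Y>8k)\le e^{-4k}$.

Since $2ne^{-4k}\le1/4$, some outcome satisfies $\sum z\le 8k\sum w$ and avoids both bad events for every $b$. For that outcome,
$$\sum_az(a)\le Y\max(F,Z(b))\le128k^2Z(b)\le K^2Z(b).\qquad∎$$

*Proof of Proposition 5.3.* In step $t=1,\dots,D$, open $V_{D-t}$ and let $V_{D-t+1}$ listen with gate one. Every walk is now at $r$.

From here on, regard probability as mass. By choosing its gate, a node can send any common amount to each open neighbor, provided that it holds enough mass. We show that mass at most $1+\epsilon$ at $r$ suffices to leave at least $1/n$ at every node. Rescaling then proves the proposition. Put $K=2^\Lambda$ and $\eta=1/K$.

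**Defining the Demands.** We define demands $w$ from the deepest level upwards. On the deepest level, let $w=1/n$ and $z=0$. Given $w$ on $V_{i+1}$, take $z$ on $V_i$ from Lemma A.3. For $b\in V_{i+1}$, put
$$f(b)=\sum_{a\in\mathcal N_b\cap V_i}z(a)^2\ \in\ [Z(b)^2,\ K^2Z(b)^2].$$
Call $a$ *major* for $b$ if $z(a)\ge Z(b)/K^3$. The other neighbors contribute at most $Z(b)^2/K\le\eta f(b)$ to this sum.

Let $y_0(b)=w(b)/((1-\eta)f(b))$. Round it up to a multiple $y(b)$ of $2^{\lfloor\log y_0(b)\rfloor-\Lambda}$. Then $y(b)\le(1+\eta)y_0(b)$, and so $f(b)y(b)\le(1+3\eta)w(b)$. For $a\in V_i$, define
$$w(a)=\frac1n+\frac{z(a)}{K^2}+z(a)^2\sum_{b\in\mathcal N_a\cap V_{i+1}}y(b). \tag{7}$$

Summing over a level gives $w(V_i)\le|V_i|/n+(1+4\eta)w(V_{i+1})$. Thus every level, including the root, has total demand at most $(1+4\eta)^D\le1+\epsilon$. In particular, $z\le2K$ everywhere.

**Timing the Digits.** Write $y(b)=\sum_{s\in S(b)}2^s$ in binary, and put
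$$\alpha(b)=-\log Z(b),\qquad\omega(b)=-\log w(b),\qquad j(b)=\omega(b)-\alpha(b)\ge0.$$
Omitting the argument $b$, the bounds on $f$ give $\alpha-j-2\Lambda\le\log y_0\le\alpha-j+1$. Each $s\in S(b)$ therefore lies in $[\alpha-j-4\Lambda,\ \alpha-j+\Lambda]$.

Let $\rho(b)$ be the power of two in $[j+7\Lambda,\ 2(j+7\Lambda))$. Then
$$\alpha(b)+3\Lambda\le s+\rho(b)\le\omega(b)+15\Lambda\qquad\text{for all }s\in S(b). \tag{8}$$

For an integer $\tau$ and a power of two $\rho$, define operation $(i,\tau,\rho)$ as follows.

- Open the nodes $b\in V_{i+1}$ with $\rho(b)=\rho$ and $\tau-\rho\in S(b)$.
- Each $a\in V_i$ with $z(a)\ge2^{-\tau}$ sends mass $2^{\tau-\rho}z(a)^2$ to each open neighbor.

Perform this operation in block number $\tau+18\Lambda i$. A block has one step for each value of $\rho$ and each residue of $i$ modulo three. Within a block, $i$ determines $\tau$, so the operations do not interfere.

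Since $j(b)\le\log(2Kn)$, only $O(\Lambda)$ values of $\rho$ occur. By (8), only $0\le\tau\le\log n+15\Lambda$ occurs. The depth is therefore $O(\Lambda(\log n+\Lambda D))$.

**Checking Feasibility.** We argue by induction on the level that each node holds its demand before it sends anything. The root starts with $w(r)$.

Let $b\in V_{i+1}$. By the left inequality in (8), every major neighbor takes part in every operation that opens $b$. Thus $b$ receives at least $(1-\eta)f(b)y(b)\ge w(b)$. By the right inequality, it does so in blocks numbered at most
$$\omega(b)+15\Lambda+18\Lambda i.$$

The node $b$ sends only in operations with $\tau\ge-\log z(b)$. By (7), this implies $\tau\ge\omega(b)-2\Lambda$. These operations occur in blocks numbered at least
$$\omega(b)-2\Lambda+18\Lambda(i+1)=\omega(b)+16\Lambda+18\Lambda i,$$
which completes the induction.

By (7), each node $v$ sends at most $w(v)-1/n$ in total. Every operation is therefore feasible, and every node retains at least $1/n$. ∎

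### A.4 Proof of Proposition 5.4

We now describe layers in forward order. Initialize $\mathbf h_v$ as the $v$-th unit vector, so that it always equals row $v$ of the product formed so far. Measure errors by the largest $\ell_1$ error at any node. Layers do not increase this distance, so the errors of successive operations add.

Let $\kappa=\lceil c_0\log(n/\epsilon)\rceil$ for a sufficiently large absolute constant $c_0$. We use the following consequence of Hoeffding's inequality:
$$\mathbb P\big(\operatorname{Bin}(8N,1/2)<N\big)\le2^{-N}. \tag{9}$$

A *link* is an edge between consecutive levels. Its *upper* end is the one closer to $r$. A set of links is *private* if, for any two distinct links between the same levels, the upper end of one is not adjacent to the lower end of the other. Private links form node-disjoint paths running towards the root.

We obtain private links from minimal dominating sets. If $A\subseteq V_i$ is inclusion-minimal among the sets dominating $T\subseteq V_{i+1}$, then each $a\in A$ has a neighbor $a^*\in T$ that is adjacent to no other member of $A$. The links $aa^*$ are private.

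**Lemma A.4.** *Each of the following primitives can be performed by $O(\kappa)$ plain cooperative layers, with error at most $2^{1-\kappa}$.*

1. ***Read.*** *Given disjoint sets $A,B$, each $a\in A\cap V_i$ takes the mean state of $\mathcal N_a\cap B\cap V_{i+1}$, if this set is nonempty.*
2. ***Mix.*** *Given node-disjoint private links, both ends of each link take a convex combination of their two states. The coefficients may depend on the link.*
3. ***Copy.*** *Given node-disjoint paths, each of at most $\kappa$ links from one private set, every node on a path takes the state of its deepest node.*

*Proof.* In each case, we cycle through the three residue classes of levels. Nodes that are not involved isolate.

For Read, let $A$ listen and $B$ broadcast for $\kappa$ cycles. Each cycle at least halves the distance to the required mean.

For Mix, privacy lets either end of a link listen to the other end alone. This replaces its state by the midpoint of the two states. Choose the end so that the required combination remains between them. Links choosing their upper end act in one layer, and those choosing their lower end act in another. After $\kappa$ bisections, the segment has length at most $2^{1-\kappa}$.

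For Copy, let upper ends listen and lower ends broadcast for $8\kappa$ cycles. In each cycle, the backward walk advances towards the deepest node with probability at least $1/2$, until it is absorbed there. It never retreats. Apply (9). ∎

We next treat the primitives as exact. For bookkeeping, assign weights $w(v)\ge0$ to the nodes, initially $w=\nu$. We preserve $\sum_vw(v)\mathbf h_v$, except when we explicitly discard weight.

Call a node *loaded* if its weight is positive. The state of an unloaded node may be overwritten. A Mix with coefficients proportional to the weights lets us place the combined weight on either end of the link.

**Lemma A.5.** *Each of the following operations takes $O(\kappa)$ primitives.*

1. ***Collect.*** *Given node-disjoint paths, each of at most $\kappa^2$ links from one private set, move all weight on each path to its top node.*
2. ***Lift.*** *Let $A,T$ be disjoint, with $r\notin T$, and suppose that $A\cap V_i$ minimally dominates $T\cap V_{i+1}$ for every $i$. Unload $T$ by moving its weight to $A$, discarding at most $n^22^{-\kappa}$.*

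*Proof.* For Collect, cut each path into at most $\kappa+1$ segments of at most $\kappa$ nodes. At most $\kappa$ Mixes, run in all segments simultaneously, move the weight of each segment to its top. Then traverse the segments from the bottom. Copy the accumulated state through the unloaded nodes to just below the top of the next segment, reassign its weight there, and Mix. This takes two primitives per segment.

For Lift, choose private links $aa^*$ for $a\in A$. Mix to move the weight of each $a$ to $a^*$. For each node $b\in T\cap V_{i+1}$ that is not one of the $a^*$, put
$$y(b)=\frac{w(b)}{|\mathcal N_b\cap A\cap V_i|}\in[0,1].$$
Binary expansion gives sets $B_1,\dots,B_\kappa$ of these nodes with
$$0\le y(b)-\sum_{t=1}^\kappa2^{-t}\mathbf 1[b\in B_t]\le2^{-\kappa}.$$

For each $t$ in turn, let $A$ Read $B_t$. Transfer weight $2^{-t}$ from $b$ to $a$ for every pair in which $a$ reads $b$. Since $a$ was unloaded and now holds the mean of the states that it read, this preserves $\sum_vw(v)\mathbf h_v$. Then Mix to move the new weight from $a$ to $a^*$.

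At the end, move the weight from each $a^*$ to $a$. Every other node of $T$ retains at most $n2^{-\kappa}$, which we discard. ∎

*Proof of Proposition 5.4.* For $\beta\ge1$, let *band* $\beta$ consist of levels $(\beta-1)\kappa^2+1,\dots,\beta\kappa^2$. Define
$$\Psi=\sum_{v\ne r\text{ loaded}}2^{\operatorname{band}(v)}.$$
We describe a stage of $O(\kappa)$ primitives that multiplies $\Psi$ by at most $3/4$. Choose the even bands or the odd bands, whichever contribute more to $\Psi$. Process all chosen bands simultaneously as follows.

**Building the Paths.** Let $X$ be the set of loaded nodes in band $\beta$, and put $S_{\beta\kappa^2}=X\cap V_{\beta\kappa^2}$. For $i=\beta\kappa^2-1,\dots,(\beta-1)\kappa^2$, choose a minimal set $A_i\subseteq V_i$ dominating $S_{i+1}$, together with its private links. Put $S_i=A_i\cup(X\cap V_i)$.

The links partition $\bigcup_iS_i$ into paths, some of which may be single nodes. Every node of $A_i$ has a link downwards, so the deepest node of each path belongs to $X$. There are thus at most $|X|$ paths. Different chosen bands use disjoint levels.

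Call a path *complete* if its top is on level $(\beta-1)\kappa^2$. The top of an incomplete path lies in some $S_{i+1}$ and has a neighbor in $A_i$. Fix one such neighbor as the *anchor* of the path. The anchor lies on another path, whose top is strictly closer to $r$. This defines a forest on the paths, whose roots are the complete paths.

Select the incomplete paths of even depth in this forest, or those of odd depth, whichever are more numerous. No selected path contains the anchor of a selected path.

**Merging the Weights.** Perform three operations:

1. Collect on all paths.
2. Lift from the tops of the selected paths to a subset of their anchors that dominates them minimally on each level.
3. Collect on the unselected paths.

Among the nodes involved, only the tops of unselected paths can now be loaded. A complete path contributes at most $2^{\beta-1}$ to $\Psi$. At most half of the incomplete paths remain, and each contributes at most $2^\beta$. The former contribution $|X|2^\beta$ has therefore been replaced by at most $|X|2^{\beta-1}$. Since the chosen bands carried at least half of $\Psi$, the stage multiplies $\Psi$ by at most $3/4$.

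Initially, $\Psi\le n2^{D/\kappa^2+1}$. After $O(D/\kappa^2+\log n)$ stages, only $r$ can be loaded. These stages use $O(D+\kappa^2\log n)$ layers.

There are $O(n)$ stages, so the total discarded weight is $\gamma=O(n^32^{-\kappa})$. With exact primitives, $(1-\gamma)\mathbf h_r\le\nu$ coordinatewise, and hence $\|\mathbf h_r-\nu\|_1\le2\gamma$. Implementing the primitives adds error $O(n\kappa2^{-\kappa})$.

**Distributing the Result.** For $8(D+\kappa)$ cycles through the three residue classes, let each level listen while the level above it broadcasts. In every cycle, the backward walk advances towards $r$ with probability at least $1/2$, until it is absorbed there. By (9), every state ends within $2^{1-\kappa}$ of $\mathbf h_r$.

For large enough $c_0$, the total error is at most $\epsilon$. The total depth is $O(D+\kappa^2\log n)$. ∎

### A.5 Proof of Corollary 5.5

If $L<D$, then $P$ has a zero entry on any graph of diameter exactly $D$. If $D\le L\le\log n/(100\log\log n)$, then $\log n\ge400$, and Proposition 5.1 gives an entry of size at most
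$$n^{-1-D/(2000L)}\le\frac{(\log n)^{-1/5}}n<\frac1{2n}.$$
This proves the lower bound.

If $D<\log^3n$, apply Proposition 5.3 with $\epsilon=1/2$. Then $\Lambda=O(\log\log n)$, which gives the stated upper bound. If $D\ge\log^3n$, apply Proposition 5.4 with uniform $\nu$ and $\epsilon=1/(2n)$. This gives depth $O(D)$. ∎
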